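# Universality and undecidability of a cumulative distribution function estimation problem under stochastic ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for a cumulative distribution function (cdf) that is nearest to a given cdf within a ball around a second one. Distances are measured by the hat-distance, the usual surrogate for the hypo-distance. We show that this problem is universal in every dimension $m\ge2$, even for continuous piecewise affine data with rational coefficients and without soft information: every nonempty subset of the Hilbert cube defined by a computable list of linear inequalities is an affine image of the solution set of an instance. It is undecidable whether the distribution condition changes the optimal value. Moreover, there is a single bivariate instance whose solution set is not approached at a computable rate by any computable sequence, although a Slater condition holds and near minimizers can be computed. In dimension one, or without the distribution condition, a solution is available in closed form. We also show that it is undecidable whether a copula lies between two rational piecewise affine quasi-copulas.

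**Keywords:** stochastic ambiguity, hypo-distance, Lévy metric, cumulative distribution functions, epi-splines, computability, copulas.

## 1 Introduction

We consider the reconciliation of two sources of information about a distribution on $S=[0,1]^m$. Given cdfs $F_0,G_0$ and a radius $\delta>0$, the estimation problem under stochastic ambiguity is to
$$\text{find }\hat F\in\operatorname{argmin}_{F}\{d(F,F_0)\mid d(F,G_0)\le\delta\}.$$
Deride, Royset and Urrea [4] introduced it, building on [9]. They take for $d$ the hat-distance, a surrogate for the hypo-distance, and we do the same.

The analysis in [4] lets $F$ range over nondecreasing upper semicontinuous (usc) functions. Under two assumptions, one of Slater type, it shows that cluster points of near minimizers of epi-spline approximations are solutions. The distribution condition, which says that rectangles have nonnegative mass, is imposed on the estimate only in the bivariate experiments. This leaves two questions. When does that condition change the optimal value? And how fast can solutions be approximated when they must be cdfs?

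We show that the first question is undecidable and that, in general, no computable rate answers the second. Both facts follow from a universality theorem (Theorem 2). Let $K\subset[0,1]^{\mathbb N}$ be defined by a computable list of linear inequalities, and let $m\ge2$. We construct two piecewise affine cdfs with rational coefficients whose set of midpoints is mapped affinely onto $K$. If $K$ is nonempty, the midpoints are exactly the solutions of the estimation problem. The data are continuous first-order epi-splines, and no soft information is used.

These are worst-case results for the problem over cdfs. They do not contradict the convergence theorem of [4], and we make no claim about the integrated hypo-distance. They do show that conditioning assumptions, such as those behind the solution estimates of [8], can fail for every computable modulus (Corollary 2).

Universality is known in other settings. De Loera and Onn [3] represent all rational polytopes as three-way transportation polytopes. Cooper, Král' and Martins [2] embed every graphon in a finitely forcible one. Closest in form is the work of Chen [1], who encodes trees of computations by information inequalities and obtains effectively closed convex sets from entropy cones. Noncomputable maximizers go back to Specker [12], whose objective function is itself given by an algorithm. For bivariate distributions, Omladič and Stopar [7], answering a question from [6], characterize the pairs of quasi-copulas that enclose a copula. Their criterion involves all finite unions of rectangles, and Corollary 3 shows that no algorithm can check it, even for piecewise affine bounds. To our knowledge, no undecidability result was known for that problem or for the problem of [4].

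The main difficulty is that two balls supply only four pointwise bounds, each of which is a shifted cdf plus a constant. Theorem 1 shows how these four bounds can impose any finite system of comparisons between functions of one variable. The last step of the encoding uses the classical device of evaluating polynomials by matrix products (see [10]), together with the solution of Hilbert's tenth problem [5].

Section 2 fixes notation and develops three reductions. Section 3 proves universality and its consequences for approximation. Section 4 gives two examples.

## 2 Preliminaries

Let $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. We write $\mathbf 1$ for the all-ones vector and $\wedge$ for the componentwise minimum. A function is *pa* if it is continuous and piecewise affine, with finitely many pieces and rational data.

### 2.1 The hat-distance and the set of cdfs

Let $\operatorname{usc-fcns}_+(S)$ be the set of nondecreasing usc functions from $S$ to $[0,1]$. Let $\operatorname{cd-fcns}(S)$ be the set of cdfs $F$ of probability measures $P_F$ on $S$. A cdf is also regarded as a function on $\mathbb R^m$. For every truncation radius $\rho\ge1$, the hat-distance of [4] on $\operatorname{usc-fcns}_+(S)$ equals
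$$d(f,g)=\inf\left\{\eta\ge0\ \middle|\ \begin{array}{l}f(x)\le g((x+\eta\mathbf 1)\wedge\mathbf 1)+\eta\\ g(x)\le f((x+\eta\mathbf 1)\wedge\mathbf 1)+\eta\end{array}\ \ \forall x\in S\right\}.$$
It satisfies the triangle inequality. On $\operatorname{cd-fcns}(S)$ it is the Lévy metric, so that space is compact, and
$$d(F,G)\le\eta\iff G(x-\eta\mathbf 1)-\eta\le F(x)\le G(x+\eta\mathbf 1)+\eta\quad\forall x\in\mathbb R^m.\tag{1}$$

**Definition 1 (Polyhedral cdfs and midpoints).** A cdf is *polyhedral* if it is a finite rational mixture of uniform distributions on segments with rational endpoints, along which no coordinate is constant. A *midpoint* of $F_0$ and $G_0$ is an element of $\operatorname{cd-fcns}(S)$ within $d(F_0,G_0)/2$ of both.

Polyhedral cdfs are pa. Conversely, the mixed derivative of a bivariate pa function has constant density on each edge between its pieces and vanishes on horizontal and vertical edges. If the function satisfies the distribution condition, this derivative is therefore a nonnegative rational combination of distributions as in Definition 1.

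We record an elementary fact for comparison.

**Proposition 1 (The relaxed problem).** *Let $F_0,G_0\in\operatorname{cd-fcns}(S)$, $\delta>0$ and $t=\max\{d(F_0,G_0)-\delta,0\}$. The minimum of $d(f,F_0)$ over $f\in\operatorname{usc-fcns}_+(S)$ with $d(f,G_0)\le\delta$ is $t$, and it is attained by*
$$f(x)=\min\{1,\ F_0(x+t\mathbf 1)+t,\ G_0(x+\delta\mathbf 1)+\delta\}.$$
*If $m=1$, then $f\in\operatorname{cd-fcns}(S)$.*

*Proof.* The triangle inequality gives the lower bound $t$. Since $t+\delta\ge d(F_0,G_0)$, (1) shows that $f$ dominates $F_0(\cdot-t\mathbf 1)-t$ and $G_0(\cdot-\delta\mathbf 1)-\delta$. Also $f(x)=f(x\wedge\mathbf 1)$, so $d(f,F_0)\le t$ and $d(f,G_0)\le\delta$. For $m=1$, $f$ is nondecreasing and right-continuous with $f(1)=1$. ∎

### 2.2 Bounds on the cells of a grid

For the rest of Section 2, let $m=2$ and $\Omega=[-3,3]$. A *grid* of order $n$ consists of disjoint closed intervals $J_1<I_1<J_2<\dots<I_n<J_{n+1}$. We identify each $I_i$ with $\Omega$ by the increasing affine map. The restriction $F_{ij}$ of a function $F$ to the *cell* $I_i\times I_j$, in column $i$ and row $j$, is then a function on $\Omega^2$.

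**Definition 2 (Cell system).** A cell system of order $n$ declares some cells *active*. Each active cell has a *type*, 1 or 2, and two nondecreasing pa functions $A_{ij}\le B_{ij}$ on $\Omega^2$ that satisfy the distribution condition. We require $A_{ij}=B_{ij}$ at some point of some active cell. For any two active cells of the same type in one column or one row, we also require that
$$A_{ij'}(\cdot,-3)-A_{ij}(\cdot,3)\quad(j<j'),\qquad A_{i'j}(-3,\cdot)-A_{ij}(3,\cdot)\quad(i<i')\tag{2}$$
be nondecreasing, and likewise with $B$ in place of $A$.

**Proposition 2 (Realization of cell systems).** *Given a cell system and a rational $V>0$, one can compute a rational grid in $[0,\frac12]$, rationals $M>0$ and $\delta\in(0,\frac12)$, and polyhedral cdfs $F_0,G_0$ supported in $[0,\frac12]^2$ with $d(F_0,G_0)=2\delta$, such that the following holds. Let $W=V+M(n+1)^2$, and let $\beta$ spread mass $M$ uniformly over each $J_i\times J_j$.*

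*(a) Every midpoint $F$ satisfies $A_{ij}\le WF_{ij}-Mij\le B_{ij}$ on the active cells.*

*(b) Let $\mu$ be an absolutely continuous measure of mass $V$, carried by the sets $I_i\times J_j$ and $J_i\times I_j$ with $i,j\le n$. If its distribution function $N$ satisfies $A_{ij}\le N_{ij}\le B_{ij}$ on the active cells, then the cdf of $(\mu+\beta)/W$ is a midpoint.*

*Proof.* We first use $I_i=[6i,6i+1]$ and $J_i=[6i-3,6i-2]$, and rescale at the end. We also allow $I_0$ and $I_{n+1}$, whose cells are inactive. The intervals $J_i$, $I_i-2$, $I_i$, $I_i+2$, $J_{i+1}$ follow one another in this order. Put $\mathbf 2=(2,2)$.

For each cell $(i,j)$ of type 1, place three measures.

- On $(I_i-2)\times(I_j-2)$, place the mixed derivative of $A_{ij}$.
- On the diagonal of $(I_i-2)\times J_j$, place the measure whose first marginal has the increments of $A_{ij}(\cdot,-3)-A_{ik}(\cdot,3)$. Here $(i,k)$ is the preceding cell of type 1 in the column. If there is none, omit the second term.
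- On the diagonal of $J_i\times(I_j-2)$, place the analogous measure for the row.

For each cell of type 2, do the same with $B$ and the intervals $I_i+2$, $I_j+2$. All these measures are nonnegative by Definition 2. Let $\Phi$ be the distribution function of their sum. The marginals telescope along columns and rows. Hence $\Phi(\cdot-\mathbf 2)-A_{ij}$ is constant on a cell of type 1, and $\Phi(\cdot+\mathbf 2)-B_{ij}$ is constant on a cell of type 2.

Choose a rational $Q$ that bounds $V$, all $|A_{ij}|$ and $|B_{ij}|$, the function $\Phi$, and its counterpart with the two types exchanged. Let $M=20Q$. Add uniform masses on the diagonals of the squares $J_i\times J_j$ so that the total added over indices $i'\le i$, $j'\le j$ is $Mij+e_{ij}$. These masses are nonnegative whenever all $|e_{ij}|\le5Q$.

Let $\tilde F$ be the resulting distribution function, and put $F^\pm=\tilde F(\cdot\pm\mathbf 2)\pm3Q$. On cell $(i,j)$,
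$$F^\pm=\Phi(\cdot\pm\mathbf 2)+Mij+e_{ij}\pm3Q.$$
Choose $e_{ij}$ so that $F^-=Mij+A_{ij}$ on cells of type 1 and $F^+=Mij+B_{ij}$ on cells of type 2. Then $|e_{ij}|\le5Q$. Choose $e_{n+1,n+1}\in[-Q,Q]$ so that the total mass is $W$, and let all other $e_{ij}$ vanish. Construct $\tilde G$ and $G^\pm$ in the same way with the types exchanged.

Note that $F^+-F^-\ge6Q$ and $G^+-G^-\ge6Q$. On every cell, each lower function $F^-,G^-$ is therefore either $Mij+A_{ij}$ or at most $Mij-Q$. Each upper function $F^+,G^+$ is either $Mij+B_{ij}$ or at least $Mij+Q$. Thus, on the cells, both lower functions lie below both upper functions. In case (b), the distribution function $\Psi$ of $\mu+\beta$ equals $Mij+N_{ij}$ on the cells and lies between them.

These inequalities extend to $\mathbb R^2$. In each variable separately, on the gap $[6i+1,6i+6]$:

- the lower functions are constant on $[6i+1,6i+4]$;
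- the upper functions are constant on $[6i+3,6i+6]$;
- $\Psi$ varies only on $[6i+3,6i+4]$.

For each inequality in question, the gap therefore splits into a left part where the smaller function is constant and a right part where the larger one is constant. Moving a coordinate from the left part to the left endpoint, or from the right part to the right endpoint, cannot decrease the smaller function minus the larger. Finally, all the functions are constant in each variable on $(-\infty,0]$ and on $[6n+7,\infty)$.

Divide masses by $W$, put $\delta=3Q/W$, and multiply lengths by $\delta/2$. Since $W\ge20Q(n+1)^2$, the grid and the supports now lie in the stated ranges. Let $F_0,G_0$ be the rescaled $\tilde F,\tilde G$. The functions $F^\pm,G^\pm$ become their bounds in (1) with $\eta=\delta$.

The inequalities $F^-\le G^+$ and $G^-\le F^+$ give $d(F_0,G_0)\le2\delta$. One of them is an equality at a point where $A_{ij}=B_{ij}$, which gives $d(F_0,G_0)\ge2\delta$. Both (a) and (b) now follow from (1). ∎

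### 2.3 Systems of univariate functions

**Definition 3 (Univariate system).** A univariate system has finitely many unknown 1-Lipschitz functions $u:[0,1]\to[-1,1]$, one of which is $u_0\equiv0$. It has finitely many constraints, each on an ordered pair $(u,v)$ of unknowns, possibly equal, and each of one of two forms:

- **(C)** $u(s)\le v(\sigma(s))+g(s)$ for all $s\in I$. Here $I\subset[0,1]$ is a rational closed interval or point, $\sigma$ and $g$ are rational affine functions, $\sigma$ is strictly increasing, and $\sigma(I)\subset[0,1]$.
- **(D)** $v-u$ is nondecreasing.

**Theorem 1 (Realization of univariate systems).** *Given a univariate system, one can compute $F_0,G_0,\delta,W$ as in Proposition 2, a rational $\Gamma\ge1$, and for each unknown $u$ a rational rectangle $Q_u\subset S$ and a rational affine function $b_u$, with the following properties.*

*For every midpoint $F$, the restriction of $WF-b_u$ to $Q_u$ depends only on the first coordinate. After rescaling that coordinate to $[0,1]$, it defines a function $u_F$. The tuples $(u_F)$ are exactly the solutions of the system. Every solution arises from a midpoint with density at most $\Gamma$.*

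*Proof.* We first enlarge the system without changing its solutions. Add the functions $s$ and $-s$ as unknowns, defined from $u_0$ by (C). Using them, express the requirements that each unknown be 1-Lipschitz and bounded by 1 as constraints (D) and (C). Then, for every constraint on a pair $(u,v)$, add the redundant constraint $v\le u+2$. Each unknown now occurs equally often in the first and in the second position.

*Step 1: a network.* Let $\tau(s)=\max\{2-|s|,0\}$, and call $\{s\in\Omega:|s|\ge2\}$ the *margin*. Extend each function $u$ of a solution to $\Omega$ by letting it vanish on the margin and be affine on $[-2,0]$ and $[1,2]$. The extension $\bar u$ is 1-Lipschitz, and $|\bar u|\le\tau$.

For a constraint (C), choose an increasing pa bijection $\theta$ of $\Omega$ that equals $\sigma$ on $I$ and the identity on the margin. Set $g=0$ on the margin and define
$$\bar g(s)=\min\{g(s')+L|s-s'|\ :\ s'\text{ in }I\text{ or in the margin}\}.$$
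Here the rational $L$ exceeds both the Lipschitz modulus of $g$ on that set and $1+\operatorname{Lip}\theta$. Then $\bar g$ is a pa extension of $g$, and every solution satisfies $\bar u\le\bar v\circ\theta+\bar g$ on $\Omega$.

To each constraint on $(u,v)$, assign two *columns*: one of sign $+1$ belonging to $u$, and one of sign $-1$ belonging to $v$. Each column $c$ has a lower *terminal* $c_\downarrow$ and an upper terminal $c_\uparrow$. Join the terminals by directed arcs $e$ with labels $(\theta_e,g_e)$ as follows.

- The lower terminals of the columns belonging to one unknown form a cycle with alternating signs. Its labels are $(\mathrm{id},0)$.
- The two upper terminals of a constraint form a cycle of length two. For (D), both labels are $(\mathrm{id},0)$. For (C), the arc leaving the positive column has label $(\theta,\bar g)$ and the other has label $(\mathrm{id},2\tau)$.

Every terminal is the tail of one arc and the head of one arc, and every arc joins columns of opposite signs. Put $\tau_e=0$ on the lower cycle of $u_0$, and $\tau_e=\tau$ otherwise.

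If the head of $e$ has sign $\epsilon$, put
$$\vartheta_e(x)=\epsilon\,\theta_e^{-1}(\epsilon x),\qquad\gamma_e(x)=g_e(\theta_e^{-1}(\epsilon x)).$$
Choose a rational $C\ge1$ that bounds all $|\gamma_e'|+\vartheta_e'$. For each column $c$, define a step function $z_c$ on $\Omega$. It equals $8C$ on the margin. If $c$ is the positive column of a constraint (D), it equals 2 on $(-2,2)\setminus[0,1]$. Everywhere else it is 0.

Consider real functions on $\Omega$, one function $\varphi_T$ for each terminal and one function $\chi_e$ for each arc, subject to
$$\varphi_{\mathrm{tail}(e)}\le\chi_e\le\varphi_{\mathrm{head}(e)}\circ\theta_e+g_e,\qquad|\chi_e|\le\tau_e,\tag{3}$$
and, for each column $c$ of sign $\epsilon$,
$$x\mapsto\varphi_{c_\uparrow}(\epsilon x)-\varphi_{c_\downarrow}(\epsilon x)+\int_{-3}^xz_c\quad\text{is nondecreasing.}\tag{4}$$

Any such functions yield a solution. By (3), all of them vanish on the margin, and all lower terminals belonging to $u$ carry the same function. Let $u$ be its restriction to $[0,1]$; for $u_0$ this is zero. If $z_c=0$ on $(-2,2)$, then (4) and the zero values at $\pm2$ force $\varphi_{c_\uparrow}=\varphi_{c_\downarrow}$. Hence (3) gives every constraint (C). For a constraint (D), both upper terminals carry the function of $v$. Condition (4) for the positive column then says that $v-u$ is nondecreasing on $[0,1]$.

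Conversely, every solution yields 1-Lipschitz functions satisfying (3) and (4). Assign $\bar u$ to the terminals of the columns belonging to $u$, except that the upper terminal of the positive column of a constraint (D) receives $\bar v$. Take $\chi_e=\varphi_{\mathrm{tail}(e)}$.

*Step 2: the cell system.* Let $n$ be the number of arcs, and give each arc a row. Order the rows from bottom to top in four groups:

| Group | Terminals joined | Sign of the tail | Type of the row |
|---|---|---|---|
| 1 | lower | $+1$ | 1 |
| 2 | lower | $-1$ | 2 |
| 3 | upper | $-1$ | 1 |
| 4 | upper | $+1$ | 2 |

Groups 1 and 2 form the *lower half*, and groups 3 and 4 the *upper half*. Let $j^*$ be the first row of the upper half. Place the $n/2$ columns of the network in any order among positions $2,\dots,n-1$.

Four cells are active in the row of $e$. The *tail cell* and the *head cell* lie in the columns of its tail and head, and have the type of the row. The two *end cells* lie in columns 1 and $n$, and have the other type.

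A column of the network thus has two active cells of each type. By the table, two cells of the same type in such a column lie in different halves, and one is a head cell while the other is a tail cell.

Define a reference measure $\mu_0$, uniform in each $J$-direction, by its marginal densities in the coordinate of $\Omega$. The density is $4C$ on every $I_i\times J_1$ and every $J_1\times I_j$, and it is $z_c$ on $I_c\times J_{j^*}$. Let $V$ be the mass of $\mu_0$ and $N^0$ its distribution function. Then $N^0_{ij}(x,y)$ is a constant plus $4C(x+y)$, with the extra term $\int_{-3}^xz_c$ in the upper half of column $c$. Neither $V$ nor $N^0_{ij}$ depends on the position of the grid.

Let
$$p(x)=\min\{4C(x+3),\ C\max\{2-x,0\}\}.$$
Then $p(\pm3)=0$ and $p\ge C\tau$, and $p$ has slope $-C$ on $(-2,2)$. For the row of $e$, let $\pi=1$ in the lower half and $\pi=-1$ in the upper half. Let $\zeta=1$ if the head cell lies to the right of the tail cell, and $\zeta=-1$ otherwise. Put $A_{ij}=N^0_{ij}+a$ and $B_{ij}=N^0_{ij}+b$, where
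$$\begin{array}{lll}
\text{end cells:}&a=-\tau_e(y),&b=\tau_e(y);\\
\text{head cell:}&a=-\gamma_e(x)-|y-\vartheta_e(x)|,&b=p(\pi x)+3+\zeta y;\\
\text{tail cell:}&a=-p(-\pi x)-3-\zeta y,&b=|x+y|.
\end{array}\tag{5}$$

We check Definition 2. All slopes in (5) lie in $[-4C,4C]$, so $A_{ij}$ and $B_{ij}$ are nondecreasing. Up to functions of one variable, the entries of (5) are $0$, $2\min\{y,\vartheta_e(x)\}$ or $2\max\{x+y,0\}$. Hence they satisfy the distribution condition. We have $a\le b$ because $|\gamma_e|\le C\tau$, and equality holds in the end cells at $y=3$.

Consider (2) along a row. The two end cells have equal slopes. On the facing edges of the head and tail cells, both functions $a$ have $y$-slope $-\zeta$, and both functions $b$ have $y$-slope $\zeta$.

Consider (2) along a column. In columns 1 and $n$, all $x$-slopes are equal. In a column of the network, take two cells of the same type. On the margin, the increase $z_c=8C$ in the slope of $N^0$ suffices. On $(-2,2)$, for each of $a$ and $b$, exactly one of the two cells uses the function $p$. Its slope is $-C$ if it is the lower cell and $C$ if it is the upper cell. The slopes of the other cell lie in $[-C,C]$. This proves (2), and we apply Proposition 2.

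*Step 3: midpoints give solutions.* Let $F$ be a midpoint and put $H_{ij}=WF_{ij}-Mij-N^0_{ij}$. These are the restrictions to the cells of the distribution function $H$ of the signed measure $WP_F-\beta-\mu_0$. On active cells, $a\le H_{ij}\le b$.

Take the half-open rectangle spanned by the row of $e$, from the left edge of column 1 to the right edge of column $n$. It has no mass under $\beta+\mu_0$, and the end cells force $H=0$ at its four corners. It therefore has no mass under $P_F$. Consequently, throughout this row,
$$H_{ij}(x,y)=X_{ij}(x)+Y_e(y),$$
where $X_{ij}=H_{ij}(\cdot,-3)$ and $Y_e=H_{1j}(-3,\cdot)$. In particular, $|Y_e|\le\tau_e$.

By (5), the head and tail cells satisfy
$$X_{\rm head}(x)+Y_e(\vartheta_e(x))\ge-\gamma_e(x),\qquad X_{\rm tail}(x)+Y_e(-x)\le0.\tag{6}$$
The other two bounds, taken at $y=-3\zeta$, give $X_{\rm head}(x)\le p(\pi x)$ and $X_{\rm tail}(x)\ge-p(-\pi x)$. Together with (6), this shows that both functions vanish at $x=\pm3$.

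Now take active cells $(c,j)$ and $(c,j')$, with $j<j'$, in a column of the network. Apply the distribution condition for $F$ to rectangles between their lower edges. If the cells lie in the same half, then $X_{cj'}-X_{cj}$ is nondecreasing. It vanishes at $\pm3$, so it is zero. If they lie in different halves, then $X_{cj'}-X_{cj}+\int_{-3}^xz_c$ is nondecreasing.

The two cells of a terminal $T$ therefore share one function $X_T$. Put $\varphi_T(s)=X_T(\epsilon s)$, where $\epsilon$ is the sign of its column. Put $\chi_e(s)=-Y_e(\epsilon s)$, where $\epsilon$ is the sign of the head of $e$. We have just proved (4). Substituting $x=\epsilon\theta_e(s)$ in the first inequality of (6), and $x=-\epsilon s$ in the second, gives (3). Step 1 now yields a solution.

For $Q_u$, take the part $[0,1]\times[2,3]$ of an active cell in the lower half of a positive column belonging to $u$. There $Y_e=0$, the function $b_u=Mij+N^0_{ij}$ is affine, and $WF-b_u=u(x)$.

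*Step 4: solutions give midpoints.* Given a solution, take the 1-Lipschitz functions of Step 1, and define $X_T$ and $Y_e$ from them by the same formulas. Obtain $\mu$ from $\mu_0$ by adding to the marginal densities

- $X_{c_\downarrow}'$ on $I_c\times J_1$;
- $X_{c_\uparrow}'-X_{c_\downarrow}'$ on $I_c\times J_{j^*}$;
- $Y_e'$ on $J_1\times I_j$, where $j$ is the row of $e$.

The densities stay nonnegative, by (4) and because $4C\ge1$. The mass of each strip is unchanged. Hence $N_{ij}-N^0_{ij}=X_T(x)+Y_e(y)$ on head and tail cells, and it equals $Y_e(y)$ on end cells.

The end-cell bounds hold by (3). The bounds involving absolute values follow from (6), which is equivalent to the first part of (3), and from the Lipschitz property of $Y_e$. The bounds involving $p$ follow from $|X_T|\le\tau$ and $|Y_e(y)|\le3-|y|$. Proposition 2(b) provides a midpoint that yields the given solution. All marginal densities above are at most $8C$, so a bound $\Gamma$ on its density can be computed from the grid, $C$, $M$ and $W$. ∎

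### 2.4 Arrays indexed by words

Each constraint of a univariate system compares only two functions. We next obtain addition by storing numbers in infinitely many small intervals.

Let $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$, and let $\lambda=1/(q+3)$. Let $\Sigma^*$ be the set of finite words, $\varnothing$ the empty word, and $|w|$ the length of $w$. Define $T_a(s)=\lambda(s+a)$ for $a\in\Sigma$, together with $T_\varnothing=\mathrm{id}$ and $T_{aw}=T_a\circ T_w$. Put
$$E_r=[\lambda(q+r-1),\lambda(q+r)],\qquad r=1,2,3.$$
The intervals $T_wE_r$ have disjoint interiors and total length $3\lambda\sum_{k\ge0}(q\lambda)^k=1$. We write $u(E)$ for the increment of a function $u$ over an interval $E$.

**Definition 4 (Array system).** An array system has finitely many unknown *arrays* $\xi:\Sigma^*\to[-1,1]$ and finitely many constraints of three forms:

- **(L)** a fixed rational linear inequality, required for every $w$, among the values of the arrays at $w$ and at the words $aw$, $a\in\Sigma$;
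- **(R)** a prescribed rational value for $\xi(\varnothing)$;
- **(Z)** $\sum_{w\in\Sigma^*}\lambda^{|w|}\xi(0^nw)=0$ for every $n\ge1$.

**Proposition 3 (Realization of array systems).** *Given an array system, one can compute a univariate system, with a distinguished unknown $u_\xi$ for each array $\xi$, such that*
$$\tfrac12(1+\xi(w))=\lambda^{-|w|-1}u_\xi(T_wE_1)\tag{7}$$
*maps its solutions onto the solutions of the array system.*

*Proof.* Say that a nondecreasing $u$ *carries* $\eta:\Sigma^*\to[0,1]$ *on track* $r$ if, for all $w$,
$$u(T_wE_r)=\lambda^{|w|+1}\eta(w),\qquad u(T_wE_{r'})=0\quad(r'\ne r).$$
The *standard* carrier vanishes at 0 and is affine on each of these intervals.

We describe groups of constraints with auxiliary unknowns. Each group forces a property, and it can be satisfied whenever that property holds and the carriers involved are standard. Note that (C) and (D) can express $v=u\circ T_a$, the constancy of $v-u$, and equations $u(s)=v(s')+c$ at rational points.

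*Tracks.* Introduce an unknown $k$. Require $u$, $k-u$ and all $k-k\circ T_a$ to be nondecreasing, and require $k(E_{r'})=0$ for $r'\ne r$. Induction on $|w|$ gives
$$0\le u(T_wE_{r'})\le k(T_wE_{r'})\le k(E_{r'})=0.$$
Thus $u$ carries some $\eta$ on track $r$. For the converse, take for $k$ the standard carrier of the constant 1.

*Prescribed values.* Fix a rational $c\in[0,1]$, a nonempty finite rational set $D_0\subset[0,1]$, and $\Sigma'\subset\Sigma$. Let $D$ be the orbit of $D_0$ under the maps $T_a$, $a\in\Sigma'$. Introduce $y^\pm$, vanishing on $D_0$, with
$$y^-(s)+cs\le u(s)\le y^+(s)+cs,\qquad y^+\circ T_a\le y^+,\quad y^-\le y^-\circ T_a\quad(a\in\Sigma').$$
This forces $u(s)=cs$ on $D$. Conversely, if $u$ is nondecreasing and has these values, then $u(s)-cs$ is 1-Lipschitz, and $y^\pm=\pm\operatorname{dist}(\cdot,D)$ satisfy the constraints.

*Sums.* Suppose $u_r$ carries $\eta_r$ on track $r$, for $r=1,2,3$. Introduce $h$, with each $h-u_r$ nondecreasing. Prescribe $h(s)=s/3$ at the endpoints of all intervals $T_w[\lambda q,1]$, by taking $D_0=\{\lambda q,1\}$ and $\Sigma'=\Sigma$. Then
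$$\lambda^{|w|+1}\sum_r\eta_r(w)\le h(T_w[\lambda q,1])=\lambda^{|w|+1}.\tag{8}$$
Require also that $\sum_ru_r([0,1])=\frac13$. To express this, introduce $v_r$ with $v_r-u_r$ constant and
$$v_1(0)=0,\quad v_2(0)=v_1(1),\quad v_3(0)=v_2(1),\quad v_3(1)=\tfrac13.$$
The unknowns are absolutely continuous, so both sides of (8) sum over $w$ to $\frac13$. Hence $\eta_1+\eta_2+\eta_3=1$. For the converse, take $h=u_1+u_2+u_3$.

*Linear inequalities.* The function $u_0$ carries 0 on every track. The sum relation therefore turns a carrier of $\eta$ into a carrier of $1-\eta$ on another track. Repeating this gives carriers of $\eta$ and of $1-\eta$ on every track. We can thus produce the constant 1 and impose $\eta+\eta'=\eta''$ among arrays with values in $[0,1]$. Repeated addition defines $\eta/N$ for $N\in\mathbb N$.

After clearing denominators and repeating terms, any rational linear inequality takes the form $\sum_{i=1}^N\eta_i/N\le\sum_{i=1}^N\eta_i'/N$, where the constants 0 and 1 are allowed as terms. It can be imposed with one slack array, since all partial sums lie in $[0,1]$.

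Now let $u_\xi$ carry $\eta=(1+\xi)/2$ on track 1, with $u_\xi(0)=0$. The function $u_\xi\circ T_a-u_\xi(T_a0)$ carries $w\mapsto\lambda\eta(aw)$, and it is standard if $u_\xi$ is. This gives (L). A constraint (R) prescribes $u_\xi(E_1)$. Finally, since $[0,\lambda^n]=T_{0^n}[0,1]$,
$$u_\xi(\lambda^n)=\frac{\lambda^n}6+\frac{\lambda^{n+1}}2\sum_w\lambda^{|w|}\xi(0^nw).$$
So (Z) is a prescription of values with $c=\frac16$, $D_0=\{\lambda\}$ and $\Sigma'=\{0\}$. ∎

## 3 Universality and approximation

We now state the problem. It is Problem 1 of [4], with the estimate required to be a cdf.

**Problem 1.** Given polyhedral $F_0,G_0\in\operatorname{cd-fcns}(S)$ and a rational $\delta>0$, find
$$\hat F\in\operatorname{argmin}_{F\in\operatorname{cd-fcns}(S)}\{d(F,F_0)\mid d(F,G_0)\le\delta\}.$$

Solutions exist by compactness. Suppose that $d(F_0,G_0)=2\delta$. By the triangle inequality, the optimal value is at least $\delta$. It equals $\delta$ exactly when a midpoint exists, and in that case the solutions are the midpoints.

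**Definition 5 (Effective convex set).** A set $K\subset[0,1]^{\mathbb N}$ is an effective convex set if there are integers $a^n_j$, computable from $(n,j)$, such that
$$K=\Big\{z\in[0,1]^{\mathbb N}\ \Big|\ a_0^n+\sum_{j=1}^na^n_jz_j\le0\ \ \forall n\in\mathbb N\Big\}.$$

Any computably enumerable family of rational linear inequalities, each in finitely many variables, can be put in this form by clearing denominators and inserting trivial inequalities.

We use the Davis–Putnam–Robinson–Matiyasevich theorem [5]: from an algorithm enumerating a set $\mathcal A\subset\mathbb N_0$, one can compute an integer polynomial $\mathsf P$ such that $k\in\mathcal A$ if and only if $\mathsf P(k,y)=0$ for some tuple $y$ of nonnegative integers.

**Proposition 4 (Encoding of convex sets).** *From an algorithm for the coefficients of an effective convex set $K$, one can compute an array system, a distinguished array $\tilde Z$ and a rational $r\in(0,1]$ such that $(r^{-j}\tilde Z(1^j))_{j\ge1}$ ranges exactly over $K$ as the arrays range over all solutions.*

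*Proof.* Call 0 and 1 *binary letters*. All further letters, whose number is fixed below, are *witness letters*. Define a code by $k(\varnothing)=0$ and $k(aw)=4k(w)+c_a$, where $c_0=1$, $c_1=2$, and $c_a=3$ for witness letters. The code determines whether a word is binary, and if so it determines the word.

For each $n\ge1$, computably choose a length $\ell_n>n$ and sets $U_{nj}$, $0\le j\le n$. The set $U_{nj}$ consists of $|a^n_j|$ binary words of length $\ell_n$ of the form $0^n1x01^j$. These sets are pairwise disjoint. Let $s(k)$ be the sign of $a^n_j$ if $k$ is the code of a word in $U_{nj}$, and 0 otherwise.

The function $s$ is computable. Hence we can compute $q$ and integer polynomials $\mathsf P_{-1},\mathsf P_0,\mathsf P_1$ such that
$$s(k)=\sigma\iff\mathsf P_\sigma(k,y_2,\dots,y_{q-1})=0\ \text{ for some }y\in\mathbb N_0^{q-2}.$$
The witness letters are $2,\dots,q-1$.

Let $w^\circ$ be $w$ with its maximal prefix of witness letters removed, and let $y_a(w)$ count the letter $a$ in that prefix. Let $\iota(w)=1$ if $w=1^j$ for some $j\ge0$, and $\iota(w)=0$ otherwise. For each letter $a$, the vector
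$$\big(k(w),\ k(w^\circ),\ \iota(w),\ y(w)\big)$$
changes by a fixed integer affine map when $w$ is replaced by $aw$.

Let $\mathbf v(w)$ list all monomials in this vector, including 1, up to degree $\max\{1,2\max_\sigma\deg\mathsf P_\sigma\}$. Then $\mathbf v(aw)=M_a\mathbf v(w)$ for integer matrices $M_a$, and $\mathbf v(\varnothing)$ has entries in $\{0,1\}$. Choose a rational $r\in(0,1]$ with $r\|M_a\|_\infty\le1$ for all $a$, and put $\omega=r\lambda<\frac12$.

Impose the following conditions on functions $Z$ and $\xi$ on $\Sigma^*$:
$$Z(\varnothing)=1,\quad0\le Z\le1,\quad Z(aw)=Z(w)\ \ (a\ne1),\quad|Z(1w)-Z(w)|\le\iota(w);\tag{9}$$
$$|\xi|\le1,\quad\xi(aw)=\xi(w)\ \ (a\ge2),\quad\xi(w)\ge\sigma Z(w)-2\mathsf P_\sigma(k(w^\circ),y(w))^2\ \ (\sigma=0,\pm1);\tag{10}$$
$$\sum_w\omega^{|w|}\xi(0^nw)=0\quad(n\ge1).\tag{11}$$
Multiply $Z(w)$, $\xi(w)$ and $\mathbf v(w)$ by $r^{|w|}$. The results take values in $[-1,1]$. For them, (9)–(11), together with the recursion and initial value of $\mathbf v$, form an array system. Put $\tilde Z(w)=r^{|w|}Z(w)$.

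Write $z_j=Z(1^j)$. Condition (9) says precisely that $z_0=1$, that $z_j\in[0,1]$, and that $Z(w)=z_j$ when $1^j$ is the longest suffix of ones in $w$. Let $\Sigma_n$ be the set of words with exactly $n$ leading zeros. All series converge absolutely because $q\omega<1$, so (11) is equivalent to
$$\sum_{w\in\Sigma_n}\omega^{|w|}\xi(w)=0\quad(n\ge1).\tag{12}$$

Suppose that (9)–(11) hold. Let $w=w^\circ$ and $\sigma=s(k(w))$. We can prefix witness letters to $w$ so that $\mathsf P_\sigma$ vanishes, and this changes neither $Z$ nor $\xi$. Thus $\xi(w)\ge s(k(w))Z(w)$. Every word in $\Sigma_n$, $n\ge1$, satisfies $w=w^\circ$, so (12) yields
$$0\ge\sum_{w\in\Sigma_n}\omega^{|w|}s(k(w))Z(w)=\omega^{\ell_n}\sum_{j=0}^na^n_jz_j.$$
Hence $z\in K$.

Conversely, let $z\in K$ and define $Z$ from it. For $w=w^\circ$, put $\xi(w)=s(k(w))Z(w)$, except that
$$\xi(0^n)=-\omega^{\ell_n-n}\sum_{j=0}^na^n_jz_j\quad(n\ge1).$$
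This number lies in $[0,1]$, because $z\in K$ and $\sum_j|a^n_j|\le2^{\ell_n-n}$. Note also that $s(k(0^n))=0$. Extend $\xi$ by $\xi(w)=\xi(w^\circ)$. Then (12) holds.

It remains to check the last inequality of (10). If the polynomial is nonzero, the right-hand side is at most $-1$. If it is zero, then $\sigma=s(k(w^\circ))$, and the inequality holds by construction. ∎

**Theorem 2 (Universality).** *Let $m\ge2$. From an algorithm for the coefficients of an effective convex set $K$, one can compute an instance of Problem 1 with $d(F_0,G_0)=2\delta$, together with algorithms for rational boxes $R_j$ and rationals $\kappa_j>0$ and $\kappa_j'$, such that*
$$\Pi(F)=\big(\kappa_jP_F(R_j)-\kappa_j'\big)_{j\ge1}$$
*maps the set of midpoints of $F_0$ and $G_0$ onto $K$.*

*In particular, if $K\ne\emptyset$, then the optimal value is $\delta$ and $\Pi$ maps the solution set onto $K$. If $K=\emptyset$, then the optimal value exceeds $\delta$.*

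*Proof.* For $m=2$, apply Proposition 4, Proposition 3 and Theorem 1 in turn, and let $u=u_{\tilde Z}$. By (7),
$$z_j=r^{-j}\big(2\lambda^{-j-1}u_F(T_{1^j}E_1)-1\big).$$
Let $x^j\le\bar x^j$ be the points of the horizontal middle line of $Q_u$ that correspond to the endpoints of $T_{1^j}E_1$. Then
$$u_F(T_{1^j}E_1)=W\big(F(\bar x^j)-F(x^j)\big)-b_u(\bar x^j)+b_u(x^j).$$
The difference $F(\bar x^j)-F(x^j)$ is the probability of $R_j=(x^j_1,\bar x^j_1]\times[0,x_2^j]$. This gives $\Pi$.

For $m>2$, push both distributions forward by $(x_1,x_2)\mapsto(x_1,x_2,\dots,x_2)$. The cdf $F$ becomes $F(x_1,\min_{i\ge2}x_i)$, so this operation preserves $d$, and it preserves polyhedrality. Taking the marginal of the first two coordinates does not increase $d$. It therefore maps the new midpoints onto the old ones, and we replace $R_j$ by $R_j\times[0,1]^{m-2}$. ∎

**Corollary 1 (Undecidability).** *For each $m\ge2$, no algorithm decides whether an instance of Problem 1 with $d(F_0,G_0)=2\delta$ has optimal value $\delta$. Equivalently, it is undecidable whether a midpoint exists, or whether the relaxation of Proposition 1 is exact.*

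*Proof.* Given a Turing machine, let the $n$th inequality be $1\le0$ if the machine halts within $n$ steps, and $0\le0$ otherwise. Then $K\ne\emptyset$ exactly when the machine never halts. Apply Theorem 2. ∎

We turn to approximation. Call a sequence $\{f^\nu\}\subset\operatorname{usc-fcns}_+(S)$ *computable* if $f^\nu(x)$ can be computed to any prescribed accuracy from $\nu$ and a rational point $x\in S$. This covers every algorithm that produces nondecreasing rational epi-splines, whether or not they are cdfs.

**Theorem 3 (No computable rate).** *There is an instance of Problem 1 with $m=2$ and optimal value $\delta$ whose solution set $\mathcal S$ has the following property. For every computable sequence $\{f^\nu\}\subset\operatorname{usc-fcns}_+(S)$ and every computable sequence of positive rationals $\varepsilon^\nu\to0$,*
$$\inf_{F\in\mathcal S}d(f^\nu,F)>\varepsilon^\nu\quad\text{for infinitely many }\nu.$$
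*In particular, no solution is computable.*

*Proof.* We use the classical diagonal argument for inseparable sets. Let $K$ consist of the $z\in[0,1]^{\mathbb N}$ such that $z_j=1-b$ whenever the $j$th Turing machine halts on input $j$ with output $b\in\{0,1\}$. This is a nonempty effective convex set. Take the instance from Theorem 2.

All solutions are Lipschitz on $Q_u$ with a common modulus $L$ for the norm $\|\cdot\|_\infty$. Since $T_{1^j}E_1\subset[\lambda,2\lambda]$, the points $x^j$ and $\bar x^j$ stay a fixed distance from the boundary of $Q_u$. There is therefore a rational $\varepsilon_0>0$ such that, for $F\in\mathcal S$, the inequalities $d(f,F)<\varepsilon\le\varepsilon_0$ imply $|f-F|\le(L+1)\varepsilon$ at all these points.

Suppose that the distance from $f^\nu$ to $\mathcal S$ is at most $\varepsilon^\nu$ for all $\nu\ge\nu_0$. Given $j$, search for $\nu\ge\nu_0$ with $2\varepsilon^\nu\le\varepsilon_0$ and $4\kappa_j(L+1)\varepsilon^\nu<\frac18$. Evaluating $f^\nu$ at $x^j$ and $\bar x^j$ then gives a rational number within $\frac14$ of $\Pi_j(F)$, for some $F\in\mathcal S$. Output 1 if this number is at least $\frac12$, and 0 otherwise.

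This procedure halts on every input. Let $j$ be its own index and $b$ its output on $j$. Then $\Pi_j(F)=1-b$ for every $F\in\mathcal S$, so the output is $1-b$, a contradiction. ∎

The obstruction is not a failure of the constraint qualification in [4, Assumption 2].

**Corollary 2 (No computable error bound).** *In the instance of Theorem 3, every feasible cdf is a limit of cdfs with $d(\cdot,G_0)<\delta$. There is a computable sequence of feasible $1/\nu$-minimizers, and all its cluster points are solutions. However, there is no computable sequence of positive rationals $\varepsilon^\nu\to0$ such that, for all $\nu$, every feasible $1/\nu$-minimizer lies within $\varepsilon^\nu$ of $\mathcal S$.*

*Proof.* Let $L$ be a Lipschitz modulus of $G_0$. For feasible $F$ and $t\in(0,1]$, the cdf $F^t=(1-t)F+tG_0$ satisfies
$$G_0(x-\delta\mathbf 1)-(1-t)\delta\le F^t(x)\le G_0(x+\delta\mathbf 1)+(1-t)\delta.$$
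Hence $d(F^t,G_0)\le\delta-t\delta/(1+L)$, and $F^t\to F$ as $t\to0$.

The cdfs of finitely supported rational distributions are dense. For each $\nu$, one of them therefore satisfies $d(\cdot,G_0)<\delta$ and $d(\cdot,F_0)<\delta+1/\nu$. Both conditions are sentences of linear real arithmetic and hence decidable, so exhaustive search finds such a cdf. Cluster points are solutions by continuity of $d$. The last assertion follows by applying Theorem 3 to this sequence. ∎

In particular, this instance admits no Hölder or logarithmic error bound.

## 4 Examples

### 4.1 A worst-case probability

In distributionally robust optimization with two sources, a natural ambiguity set is the intersection of two balls. Following Specker [11], let
$$c=1-\sum_{j\in\mathcal H}4^{-j},$$
where $\mathcal H\subset\mathbb N$ is the halting set. This number is not computable, but it is the limit of a computable nonincreasing sequence of rationals. Thus $K=\{z\in[0,1]^{\mathbb N}\mid z_1\le c\}$ is a nonempty effective convex set.

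Theorem 2 gives polyhedral bivariate cdfs, a rational radius and a rational rectangle $R_1$ for which
$$\sup\{P_F(R_1)\mid d(F,F_0)\le\delta,\ d(F,G_0)\le\delta\}=(c+\kappa_1')/\kappa_1.$$
This worst-case probability is a noncomputable real number.

### 4.2 Copulas between two quasi-copulas

A bivariate *quasi-copula* is a function on $[0,1]^2$ that has the boundary values of a copula and is nondecreasing and 1-Lipschitz in each variable.

**Corollary 3.** *No algorithm decides, given pa bivariate quasi-copulas $A\le B$, whether some copula $C$ satisfies $A\le C\le B$.*

*Proof.* Take a bivariate instance from the proof of Corollary 1, with $\Gamma$ from Theorem 1, and put $c=1/(2\Gamma)$. Consider the bounds (1) for $F_0$ and $G_0$ with $\eta=\delta$. On $S$, let $L$ be the larger lower bound and $U$ the smaller upper bound, and redefine $L(\mathbf 1)=U(\mathbf 1)=1$. The data are supported in $[0,\frac12]^2$ and $\delta<\frac12$. Hence the midpoints are exactly the distribution functions of measures on $S$ that satisfy $L\le F\le U$ on $S$.

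A midpoint exists if and only if some copula satisfies
$$cL(2y)\le C(y)\le cU(2y)\quad\forall y\in[0,\tfrac12]^2.\tag{13}$$
Indeed, such a copula gives the midpoint $C(x/2)/c$ on $S$. Conversely, choose a midpoint $F$ with density at most $\Gamma$. Then $cF(2y)$ defines a measure on $[0,\frac12]^2$ with marginal densities at most 1. Couple each of its two marginal deficits on $[0,\frac12]$ with the uniform distribution on $[\frac12,1]$, and spread the remaining mass $c$ uniformly over $[\frac12,1]^2$. The result is a copula satisfying (13).

Copulas are nondecreasing and 1-Lipschitz in each variable, and they obey the Fréchet–Hoeffding bounds. So (13) is equivalent to $A\le C\le B$, where
$$A(x)=\max\Big\{0,\ x_1+x_2-1,\ \max_y\big[cL(2y)-\|(y-x)_+\|_1\big]\Big\},$$
$$B(x)=\min\Big\{x_1,\ x_2,\ \min_y\big[cU(2y)+\|(x-y)_+\|_1\big]\Big\},$$
and $y$ ranges over $[0,\frac12]^2$. These functions are pa, can be computed from the instance, and are nondecreasing and 1-Lipschitz in each variable.

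Whether $A\le B$ holds is decidable. If it fails, there is no midpoint. If it holds, both functions lie between the Fréchet–Hoeffding bounds and are therefore quasi-copulas. An algorithm as in the statement would thus contradict Corollary 1. ∎
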